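# Noise Annealing Quantizes Wide Deep Networks without Loss if and only if the Noise Is Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise annealing trains a quantized neural network by replacing its step functions with their expectations under noise, and removing the noise during gradient descent. Existing theory describes the limit of the smoothed network at fixed parameters, but does not bound the loss of the network that training returns. We prove such a bound. With Gaussian noise on the activations, an explicit layer-by-layer schedule turns any smoothed network of fixed depth and width $m$, in mean-field scaling, into a fully binary or ternary network of the same architecture. It takes polynomially many gradient steps and raises the loss by $O(\log^2 m/m)$, for every data set and every smooth loss. Conversely, for every non-Gaussian noise in a class that includes the uniform, triangular and logistic densities, there is a problem on which annealing loses a constant at every width and for every schedule. On shallow networks in dimension $d$, Gaussian annealing adds a squared error of only $O(m^{-1-1/d})$, the order of the optimal approximation rate of threshold networks.

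## 1 Introduction

Quantized neural networks (QNNs) restrict their weights and activations to a few values, which makes them cheap to store and to evaluate [3]. The same restriction makes their loss piecewise constant, so gradient descent cannot be applied to it directly. The usual workaround is the straight-through estimator (STE) [2], whose updates are not gradients of the loss.

Spallanzani, Cavigelli, Leonardi, Bertogna and Benini [1] proposed an alternative, *Additive Noise Annealing* (ANA). Each step function is replaced by its expectation under additive noise. The resulting smooth network is trained while the noise shrinks to zero. In the synchronous version, which is the one we study, the forward and backward passes use the same noise, so every update is a true gradient step. The authors chose uniform noise, linear or quadratic decay, and an annealing order that runs from the input to the output.

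The hope behind the method is that training can absorb each small reduction of the noise, so that the final QNN is as good as the smooth network it came from. We show when this hope is justified. Our contributions are as follows.

1. We prove an end-to-end guarantee for ANA on deep networks in which all weights and all activations are quantized (Theorem 1). The starting network is arbitrary, and the required width does not depend on the number of samples.
2. We prove that the guarantee characterizes Gaussian activation noise (Theorem 2). In particular, it fails for uniform noise.
3. We bound the cost of annealing one layer by restricted eigenvalues of a curvature matrix, without any convexity assumption (Theorem 3). The schedule accelerates at the end, and we show that slow linear or quadratic decay can fail (Proposition 1).
4. We show that on shallow networks annealing beats the Monte Carlo rate and reaches the order of the optimal approximation rate (Theorem 4).

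## 2 Related work

Theorem 3 of [1] shows that composed expectations converge pointwise as the noise vanishes, provided the layer maps are continuous. Later work [4, 5] extended this to step functions when earlier layers are annealed faster. In these results the parameters are held fixed, and the limit may have a much larger loss than the smooth network. The input-to-output order is supported by experiments [5, 6, 7], and the experiments of [5] found little dependence on the shape of the noise. Analyses of related relaxations, such as ProxQuant [8] and BinaryRelax [9], establish stationarity properties. We know of no earlier bound on the loss produced by annealing the activations of a deep network.

For STE, convergence is known for shallow models with Gaussian inputs [10, 11]. Eamaz [12, 13] recently obtained convergence results for wide deep networks from a random start, in a regime where the features stay near their initial values. Those results are global, whereas ours are relative to a starting network. In exchange, ours apply to networks that have already learned arbitrary features, and need no conditioning of the data.

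Several ingredients of our proofs have precedents. Rounding by moving along flat directions goes back to Beck and Fiala [14]. It has been developed for regularized objectives [15] and applied to network weights [16]. Explicit concave penalties are used for rounding in [17], whereas here such a penalty arises from the annealing itself.

Gaussian continuation methods [18, 19] use the heat equation for a smoothing of the entire objective. ANA smooths each unit separately, and its loss does not solve that equation. The splitting of units at unstable points is familiar from deterministic annealing [20]. Theorem 2 is a counterpart, for training, of the uniqueness of the Gaussian kernel in scale-space theory [21, 22]. Finally, our Lemma 2 adapts the saddle-escape argument of Jin et al. [23], and Theorem 4 uses Makovoz's idea of comparing nearby neurons [24].

## 3 A mathematical formulation of annealed QNNs

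Let $H$ be the Heaviside function. A **multi-step function** is a map $\sigma=q_0+\sum_k\delta q_k\,H(\cdot-t_k)$ with values in $[-1,1]$, finitely many thresholds $t_k$, and jumps $\delta q_k>0$. Let $\mu$ be an even probability density with distribution function $H_\mu$. For a **scale** $\varsigma>0$ we put

$$
\sigma_\varsigma(s)=\mathbb E_{\nu\sim\mu}\,\sigma(s+\varsigma\nu)=q_0+\sum_k\delta q_k\,H_\mu\!\Big(\frac{s-t_k}{\varsigma}\Big),\qquad \sigma_0=\sigma. \tag{1}
$$

The standard Gaussian density is denoted by $\varphi$. A **bump** is an even $C^\infty$ density that is supported in $[-1,1]$ and non-increasing on $[0,\infty)$.

Fix a depth $L\ge2$ and an integer gain $A\ge1$. Let each of $\sigma$ and $\zeta$ be either the sign function or the ternary function with levels $\{-1,0,1\}$ and thresholds $\pm\frac12$. The network of width $m$ is

$$
\mathbf x^\ell=\sigma_{\varsigma_b^\ell}\Big(\frac Am\,\zeta_{\varsigma_w^\ell}(\mathbf w^\ell)\,\mathbf x^{\ell-1}+\mathbf b^\ell\Big)\quad(1\le\ell<L),\qquad
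\Phi=\frac Am\,\zeta_{\varsigma_w^L}(\mathbf w^L)\,\mathbf x^{L-1}. \tag{2}
$$

Here $\mathbf w^\ell\in\mathbb R^{m\times m}$ for $\ell<L$, $\mathbf w^L\in\mathbb R^{1\times m}$, and functions act entrywise. The weight noise is a fixed bump. The activation noise will be specified in each statement.

The inputs $\mathbf x^0\in[-1,1]^m$ have entries in $\frac1M\mathbb Z$ for an integer $M$. Inputs of lower dimension can be repeated to fill the $m$ coordinates. Given a probability measure $\gamma$ on labelled inputs, the **loss** is

$$
\mathcal L=\int\psi(\Phi(\mathbf x^0),y)\,d\gamma .
$$

We assume that $\psi(\cdot,y)$ is non-negative and smooth, and that it and its first three derivatives are bounded by $B$ on $[-A,A]$.

A **starting network** has arbitrary parameters, all weight scales equal to $\frac14$, and all activation scales equal to $1$. It is an ordinary smooth network whose effective weights $\zeta_{1/4}(w)$ can be any numbers in $[-1,1]$. We write $\mathcal L_{\rm in}$ for its loss. When all scales vanish, (2) is a QNN in which even the first and last weight matrices are quantized. As in [1], the biases remain real. We write $\mathcal L_{\rm out}$ for the loss of the QNN returned by training.

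**Theorem 1 (Gaussian annealing is lossless).** *Let the activation noise be Gaussian. There is a constant $C$, depending only on $L,A,M,B$ and the bump, such that the following holds for every $m\ge2$, every $\gamma$ and every starting network. The algorithm of Section 4 takes at most $Cm^C$ gradient steps and, with probability at least $1-1/m$, returns a QNN with*

$$
\mathcal L_{\rm out}\le\mathcal L_{\rm in}+C\,\frac{\log^2m}{m}.
$$

*If $\psi(\Phi,y)=(\Phi-y)^2$ with $|y|\le A$, and $\gamma$ is supported on $n$ points, then on the same event*

$$
\sqrt{\mathcal L_{\rm out}}\le\sqrt{\mathcal L_{\rm in}}+C\,\frac{\sqrt{n\log m}+\log^2m}{m}.
$$

Thus whatever loss full-precision training achieves on the smoothed architecture, annealing achieves with a QNN, up to a term that vanishes with the width. For fixed $n$ the second bound is optimal up to logarithms, because the outputs of the QNN lie in $\frac Am\mathbb Z$.

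The shape of the weight noise plays no role in this result, but the shape of the activation noise does. Call a density **admissible** if it is even, non-increasing on $[0,\infty)$, and either uniform, or continuous and $C^\infty$ outside a finite set. This class contains the four noise families tested in [5], as well as the Laplace and Cauchy densities.

**Theorem 2 (No other noise is lossless).** *Let the activation noise be admissible and not Gaussian. Take $L=2$ and $\sigma=\zeta=\operatorname{sign}$. There are constants $A,M,c>0$, a smooth loss $\psi$, and eight labelled scalar inputs, each repeated $m$ times, with the following property for every width $m$.*

*Start within Euclidean distance $c$ of the network whose weights all equal $1$ and whose biases all vanish. Perform any finite number of gradient steps, each with any scales $\varsigma_w^\ell\in[0,\frac14]$, $\varsigma_b^1\in(0,1]$ and any learning rate in $[0,c]$ for the bias vector. Between steps, allow perturbations whose norms sum to at most $c$. Then, once the noise is removed,*

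$$
\mathcal L_{\rm out}\ge\mathcal L_{\rm in}+1 .
$$

Together, the two theorems say that an admissible noise makes annealing asymptotically lossless, for all data, all smooth losses and all starting networks, exactly when it is Gaussian. All proofs are collected in Appendix A.

## 4 The annealing algorithm

We anneal the groups $\mathbf w^1,\mathbf b^1,\mathbf w^2,\dots,\mathbf b^{L-1},\mathbf w^L$ in this order. Annealing $\mathbf b^\ell$ means removing the activation noise of layer $\ell$. Groups already annealed stay fixed. Later groups keep their initial scale and continue to be trained.

Each such **stage** has the following form. Let $\theta\in\mathbb R^N$ be the current group, let $\omega\in\mathbb R^p$ collect the later groups, and let $x$ denote a labelled sample. Then, with $\sigma$ standing for the multi-step function of the current group,

$$
\mathcal L_\varsigma(\theta,\omega)=\int\Psi(x;h(x),\omega)\,d\gamma(x),\qquad h_j(x)=\sigma_\varsigma\big(\theta_j+z_j(x)\big). \tag{3}
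$$

For weights, $z_j=0$. For biases, $z_j(x)$ is the weighted input of neuron $j$.

In this section we allow any model of the form (3) that satisfies two conditions.

- The function $\Psi(x;\cdot,\cdot)$ is smooth on $[-1,1]^N\times\mathbb R^p$, takes values in $[0,K]$, and has derivatives of orders one to three bounded in norm by $K$.
- For each $j$, any two distinct **breakpoints** $t_k-z_j(x)$ are at least $g>0$ apart.

The annealing order ensures that neither $\Psi$ nor $z_j$ depends on the vanishing scale $\varsigma$.

Put $a_j(x)=\varsigma\,\sigma_\varsigma'(\theta_j+z_j(x))$, so that $0\le a_j\le2\|\mu\|_\infty$. We define the **curvature matrix** $G$ and its **restricted eigenvalues** by

$$
G_{jl}=\int a_ja_l\,\partial_{h_j}\partial_{h_l}\Psi\,d\gamma,\qquad
\Lambda_k(G)=\max\Big\{0,\ \max_{|S|=k}\lambda_{\min}(G_S)\Big\}, \tag{4}
$$

where $G_S$ is the principal submatrix indexed by $S$. A small $\Lambda_k$ means that any $k$ parameters can move together in some direction of small curvature.

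The algorithm has one small parameter $\tau$, the reciprocal of an integer. Set $R=1$ for a bump and $R=\sqrt{60\log(1/\tau)}$ for the Gaussian. Set $\kappa_{\max}=\lceil4\|\mu\|_\infty^2K\rceil+2$.

> **Algorithm 1: one stage of ANA.** The input is $(\theta,\omega)$ and the scale $\varsigma=\varsigma_0$.
>
> 1. *Slow phase.* While $\varsigma>g/(4R)$, set $\varsigma\leftarrow e^{-\tau^9}\varsigma$ and run Epoch$(0)$.
> 2. *Fast phase.* For $\kappa=\tau^9,2\tau^9,\dots,\kappa_{\max}$, run Epoch$(\kappa)$.
> 3. Set $\varsigma\leftarrow0$ and return $(\theta,\omega)$.
>
> **Epoch$(\kappa)$.** Add $\varsigma\xi$ to $\theta$ and $\xi'$ to $\omega$, where the entries of $\xi,\xi'$ are independent and uniform on $[-\tau^{11},\tau^{11}]$. Then repeat $\tau^{-3}$ times:
> $$
> \varsigma^+=\frac{\varsigma}{1+\tau\kappa},\qquad
> (\theta,\omega,\varsigma)\leftarrow\big(\theta-\tau\varsigma\varsigma^+\nabla_\theta\mathcal L_\varsigma,\ \ \omega-\tau\nabla_\omega\mathcal L_\varsigma,\ \ \varsigma^+\big).
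> $$

This is synchronous ANA with perturbed gradient descent as the optimizer. The scales and learning rates are fixed in advance, and the algorithm never computes $G$. A **state** is any triple $(\theta,\omega,\varsigma)$ with $\varsigma>0$ that occurs during the run.

**Theorem 3 (The cost of a stage).** *There are absolute constants $c,C$, and a constant $P_0$ depending only on $\mu$, with the following property. Let $P\ge P_0+N+p+K+\log_+(\varsigma_0/g)$ be an integer, let $\tau=P^{-c}$, and put*

$$
\overline\Lambda=\sum_{k=1}^N\ \max_{\text{states}}\Lambda_k(G).
$$

*Algorithm 1 takes at most $\tau^{-13}$ steps. With probability at least $1-1/P$, the loss at every state and the loss of the output exceed the initial loss by at most*

- *$\frac12\overline\Lambda+1/P$, if $\mu$ is a bump and $\varsigma_0\le g/4$;*
- *$C\big(\log_+(\varsigma_0/g)+\log P\big)\overline\Lambda+1/P$, if $\mu$ is Gaussian.*

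The two phases rest on different mechanisms. In the slow phase, each bias interacts with many samples at once. Gaussian noise gives the identity

$$
\varsigma\,\partial_\varsigma\mathcal L_\varsigma=\operatorname{tr}\big(\varsigma^2\nabla_\theta^2\mathcal L_\varsigma-G\big), \tag{5}
$$

and the matrix in parentheses is diagonal. If lowering the noise costs more than $\sum_k\Lambda_k(G)$ per unit of $\log\varsigma$, the Hessian must therefore have a negative eigenvalue. Gradient descent then recovers the cost by following that direction.

In the fast phase, each parameter sees at most one breakpoint $t$. It could avoid quantization by approaching $t$ as quickly as the noise shrinks. In the variable $u=(\theta-t)/\varsigma$, however, the algorithm is gradient descent on $\mathcal L-\frac\kappa2|u|^2$. The speed of annealing thus acts as a concave penalty, and $k$ parameters can stay unquantized at a stable point only while $\kappa\le\Lambda_k$.

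The number $2\kappa$ is approximately the decrease of $\varsigma^2$ per unit of learning rate. In our schedule it grows. For linear or quadratic decay at a constant learning rate it tends to zero, and this can be fatal.

**Proposition 1 (Annealing must not be too slow).** *Let $\mu$ be a bump or the Gaussian, and let $\Phi(\mathbf x)=\frac1m\operatorname{sign}_\varsigma(\mathbf w)\cdot\mathbf x$. For each $m$ there are a square-loss problem, an initial point with zero loss, and $\kappa_0>0$ such that the flow $\dot{\mathbf w}=-\nabla\mathcal L_{\varsigma(t)}$ keeps the quantized loss at least $\frac18$ at all times, for every schedule with $|\varsigma\dot\varsigma|\le\kappa_0$.*

This covers $\varsigma(t)=\varsigma_0(1-t/T)^r$ for every $r\ge1$ and all large $T$.

## 5 Approximation rates

The simplest way to quantize a smoothed network is to sample the noise once and add it to the parameters. The errors of different units are then independent. Annealing can do better, because training makes these errors cancel. We now show that the cancellation persists for continuous data distributions.

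Let $d\ge2$. Let $\gamma$ be a probability measure on the unit ball of $\mathbb R^d$ whose projections on all unit vectors have densities bounded by $c_\gamma$. The uniform measure is an example. Fix unit vectors $\mathbf w_1,\dots,\mathbf w_m$, an output scale $\alpha\in[1/m,1]$, and a measurable target $f^*$ with $|f^*|\le1$. Consider

$$
\Phi(\mathbf x)=\alpha\sum_{j=1}^m\zeta_{\varsigma_v}(v_j)\operatorname{sign}_{\varsigma_b}(\mathbf w_j\cdot\mathbf x+b_j),\qquad \mathcal L=\|\Phi-f^*\|^2_{L^2(\gamma)}.
$$

Start with Gaussian noise of scale $\varsigma_b=1$ and a bump of scale $\varsigma_v=\frac14$. Run the slow phase on $\mathbf b$ until $\varsigma_b\le m^{-2}$, set $\varsigma_b=0$, and then run Algorithm 1 on $\mathbf v$.

**Theorem 4 (Annealing beats the Monte Carlo rate).** *There is a constant $C$, depending only on $d$, $c_\gamma$ and the bump, with the following property. From any initial $\mathbf b$ and $\mathbf v$, this procedure takes at most $Cm^C$ steps and, with probability at least $1-1/m$, achieves*

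$$
\mathcal L_{\rm out}\le\mathcal L_{\rm in}+C\alpha^2m^{1-1/d}.
$$

For $\alpha=1/m$ the added squared error is $O(m^{-1-1/d})$. This is Makovoz's rate [24] for approximating mixtures of threshold units by $m$ such units. Siegel and Xu [25] showed that its exponent cannot be improved for networks with $\ell^1$-bounded output weights, even if those weights are real. For the standard scaling $\alpha=m^{-1/2}$, the cost of annealing still tends to zero, while that of independent sampling does not.

**Table 1.** Order of the increase in loss. The middle column is the typical effect of independent sampling. The last column is what we prove.

| Setting | Independent sampling | Gaussian annealing |
|---|---|---|
| Deep network, any smooth loss | $m^{-1}$ | $m^{-1}\log^2m$ |
| Deep network, square loss, $n$ points, $\mathcal L_{\rm in}=0$ | $m^{-1}$ | $m^{-2}(n\log m+\log^4m)$ |
| Shallow network, $\alpha=1/m$ | $m^{-1}$ | $m^{-1-1/d}$ |
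| Shallow network, $\alpha=m^{-1/2}$ | $1$ | $m^{-1/d}$ |

## 6 Conclusions

Noise annealing reduces the training of wide QNNs to the training of smooth networks. The reduction uses three design rules: anneal from the input to the output, use Gaussian noise on the activations, and accelerate at the end of each stage.

The results have limits. The polynomial running time has a very large degree, and the last scales of the fast phase are exponentially small. Theorem 1 uses the $1/m$ scaling, and its constant can grow exponentially with the depth. Theorem 2 is a worst-case statement with a non-convex loss, so it does not contradict the experiments of [5], and we do not determine which noises are lossless for convex losses. The variant of ANA with different forward and backward noises is not covered.

## References

[1] M. Spallanzani, L. Cavigelli, G. P. Leonardi, M. Bertogna, L. Benini, "Additive noise annealing and approximation properties of quantized neural networks," arXiv:1905.10452, 2019.

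[2] Y. Bengio, N. Léonard, A. Courville, "Estimating or propagating gradients through stochastic neurons for conditional computation," arXiv:1308.3432, 2013.

[3] I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio, "Quantized neural networks," *J. Mach. Learn. Res.*, 2018.

[4] G. P. Leonardi, M. Spallanzani, "Analytical aspects of non-differentiable neural networks," arXiv:2011.01858, 2020.

[5] M. Spallanzani, G. P. Leonardi, L. Benini, "Training quantised neural networks with STE variants: the additive noise annealing algorithm," *CVPR*, 2022.

[6] W. Severa et al., "Training deep neural networks for binary communication with the Whetstone method," *Nature Machine Intelligence*, 2019.

[7] E. G. Smith, B. Islam, "Layerwise progressive freezing enables STE-free training of deep binary neural networks," arXiv:2601.22660.

[8] Y. Bai, Y.-X. Wang, E. Liberty, "ProxQuant: quantized neural networks via proximal operators," *ICLR*, 2019.

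[9] P. Yin et al., "BinaryRelax: a relaxation approach for training deep neural networks with quantized weights," *SIAM J. Imaging Sci.*, 2018.

[10] P. Yin et al., "Understanding straight-through estimator in training activation quantized neural nets," *ICLR*, 2019.

[11] H. Jeong, J. Xin, P. Yin, "Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization," arXiv:2505.18113.

[12] A. Eamaz, "Threshold kernels: how discrete jumps govern dense low-bit training," arXiv:2612.38260.

[13] A. Eamaz, "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[14] J. Beck, T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[15] L. Pesenti, A. Vladu, "Discrepancy minimization via regularization," *SODA*, 2023.

[16] J. Chee et al., "DiscQuant: a quantization method for neural networks inspired by discrepancy theory," arXiv:2501.06417.

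[17] M. Nagel et al., "Up or down? Adaptive rounding for post-training quantization," *ICML*, 2020.

[18] H. Mobahi, "Training recurrent neural networks by diffusion," arXiv:1601.04114, 2016.

[19] H. Iwakiri, Y. Wang, S. Ito, A. Takeda, "Single loop Gaussian homotopy method for non-convex optimization," *NeurIPS*, 2022.

[20] K. Rose, "Deterministic annealing for clustering, compression, classification, regression, and related optimization problems," *Proc. IEEE*, 1998.

[21] J. J. Koenderink, "The structure of images," *Biol. Cybern.*, 1984.

[22] J. Babaud, A. P. Witkin, M. Baudin, R. O. Duda, "Uniqueness of the Gaussian kernel for scale-space filtering," *IEEE Trans. Pattern Anal. Mach. Intell.*, 1986.

[23] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan, "On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points," *J. ACM*, 2021.

[24] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, 1996.

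[25] J. W. Siegel, J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, 2024.

## Appendix A. Proofs

We prove four lemmas and Theorem 3 first, since Theorems 1 and 4 depend on them.

We write $O^*(s)$ for a quantity of norm at most $P^{c_0}s$, where $c_0$ is an absolute constant that does not depend on the exponent $c$ in $\tau=P^{-c}$. Taking $P_0$ large absorbs the constants that depend on $\mu$ and ensures $1\le R\le P$. The integer $c$ is chosen so large that each of the finitely many terms $O^*(\tau^{1/2})$ below is less than $1/(100P)$. In particular, $O^*(\tau^{s+1/2})\le\tau^s/100$ whenever such a comparison is used.

**Lemma 1.** *For symmetric matrices, $\Lambda_k(G)$ is non-increasing in $k$ and non-decreasing in $G$ for the semidefinite order. Moreover:*

*(a) if $E$ is diagonal, then $\Lambda_k(EGE)\le\|E\|^2\Lambda_k(G)$;*

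*(b) if $D$ is diagonal and $D\preceq G$, then $\operatorname{tr}D\le\sum_k\Lambda_k(G)$;*

*(c) if $G\preceq G^1+G^2$ with $G^2\succeq0$ and $\operatorname{rank}G^1\le r<k$, then $\Lambda_k(G)\le\max_{|S|=k}\operatorname{tr}(G^2_S)/(k-r)$.*

*Proof.* Both monotonicity statements follow from the variational formula for $\lambda_{\min}$.

(a) If $(EGE)_S\succeq\lambda I$ with $\lambda>0$, then $E_S$ is invertible and $G_S\succeq\lambda E_S^{-2}\succeq\lambda\|E\|^{-2}I$.

(b) Restrict $D\preceq G$ to the indices of the $k$ largest entries of $D$. This shows that the $k$-th largest entry is at most $\Lambda_k(G)$. Now sum over $k$.

(c) The kernel of $G^1_S$ has dimension at least $k-r$. Average the quadratic form of $G_S$ over an orthonormal basis of this kernel. ∎

Call a point $y$ **stable** for $f$ if $|\nabla f(y)|\le\tau$ and $\nabla^2f(y)\succeq-\tau I$.

**Lemma 2 (One epoch).** *Let $f:\mathbb R^D\to\mathbb R$ and $y\in\mathbb R^D$. Suppose that $D$, $|\nabla f(y)|$, and the suprema of the second and third derivatives of $f$ are $O^*(1)$. Let $\xi$ be uniform on $[-\tau^{11},\tau^{11}]^D$ and let $T=\tau^{-3}$. A run is any sequence*

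$$
y_0=y+\xi,\qquad y_{t+1}=y_t-\tau(\nabla f(y_t)+e_t),\qquad |e_t|\le\tau^{25},\quad 0\le t<T.
$$

*(i) In every run, $f(y_0)\le f(y)+O^*(\tau^{11})$, and each step increases $f$ by at most $\tau^{51}$.*

*(ii) If $y$ is not stable, then outside an event of probability $O^*(\tau^{11})$, every run satisfies $f(y_T)\le f(y)-\tau^8/10$.*

*Proof.* Let $\beta=O^*(1)$ bound the second and third derivatives. The estimate for $f(y_0)$ is Taylor's formula. Since $\tau\beta\le\frac12$, the increment $\Delta=y_{t+1}-y_t$ satisfies

$$
f(y_{t+1})-f(y_t)\le-\frac{|\Delta|^2}{\tau}+|e_t||\Delta|+\frac\beta2|\Delta|^2\le-\frac{|\Delta|^2}{2\tau}+\tau^{51}. \tag{6}
$$

This proves (i). Summing (6) and using the Cauchy–Schwarz inequality gives, for every $t\le T$,

$$
f(y_T)\le f(y_0)-\tfrac12\tau^2|y_t-y_0|^2+\tau^{48}.
$$

Since $|\xi|\le\tau^3/2$, every run that leaves the closed ball of radius $\tau^3$ around $y$ satisfies the conclusion of (ii). Let $\mathcal B$ be the compact set of those $\xi$ for which some run stays in this ball. We bound the probability of $\mathcal B$.

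Suppose first that $|\nabla f(y)|>\tau$. Inside the ball, each step advances by at least $\tau^2/2$ in the direction of $-\nabla f(y)$. This is impossible for $T$ consecutive steps, so $\mathcal B$ is empty.

Otherwise $Q=\nabla^2f(y)$ has smallest eigenvalue $-\lambda<-\tau$. Let $v$ be a corresponding unit eigenvector, and put $\varrho=\|I-\tau Q\|=1+\tau\lambda$. Suppose that two runs stay in the ball, and that their difference $w_t$ starts parallel to $v$ with $|w_0|\ge\tau^{22}$. Then

$$
w_{t+1}=(I-\tau Q)w_t+\tau r_t,\qquad |r_t|\le\beta\tau^3|w_t|+2\tau^{25}.
$$

We claim that $|w_t-\varrho^tw_0|\le\frac12\varrho^t|w_0|$ for all $t\le T$. Indeed, if this holds before time $t$, then

$$
|w_t-\varrho^tw_0|\le\tau T\varrho^t\big(\tfrac32\beta\tau^3|w_0|+2\tau^{25}\big)\le\big(\tfrac32\beta+2\big)\tau\,\varrho^t|w_0|\le\tfrac12\varrho^t|w_0|.
$$

Hence $|w_T|\ge\frac12e^{1/(2\tau)}\tau^{22}>2\tau^3$, a contradiction.

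So $\mathcal B$ meets every line parallel to $v$ in a set of diameter at most $\tau^{22}$. The projection of the cube onto $v^\perp$ has volume at most $D(2\tau^{11})^{D-1}$. By Fubini's theorem, $\mathcal B$ has probability at most $D\tau^{11}$. ∎

**Lemma 3 (Slow phase).** *Let $\mu$ be Gaussian, and run $O^*(\tau^{-9})$ iterations of the slow phase. No separation of the breakpoints is assumed. Let $G^{(i)}$ be the curvature matrix just after the $i$-th reduction of $\varsigma$. With probability $1-O^*(\tau^2)$, the loss at every state exceeds the initial loss by at most*

$$
\tau^9\sum_i\sum_{k=1}^N\Lambda_k(G^{(i)})+O^*(\tau).
$$

*Proof.* Fix an iteration and let $\varsigma$ be the reduced scale. Epoch$(0)$ is a run of Lemma 2 for $f(u,\omega)=\mathcal L_\varsigma(\varsigma u,\omega)$. By (1), the first three derivatives of $f$ are $O^*(1)$, uniformly in $\varsigma$. The chain rule gives

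$$
\nabla_u^2f=G+\operatorname{diag}(c_j),\qquad c_j=\int\partial_{h_j}\Psi\cdot\varsigma^2\sigma_\varsigma''(\theta_j+z_j)\,d\gamma .
$$

Since $\varphi'(s)=-s\varphi(s)$, formula (1) yields $\varsigma\,\partial_\varsigma\sigma_\varsigma=\varsigma^2\sigma_\varsigma''$. Therefore $\varsigma\,\partial_\varsigma\mathcal L_\varsigma=\sum_jc_j$, which is (5). The second derivative of $\mathcal L_\varsigma$ with respect to $\log\varsigma$ is $O^*(1)$, again by (1). So the reduction of the scale changed the loss by

$$
-\tau^9\sum_jc_j+O^*(\tau^{18})=O^*(\tau^9). \tag{7}
$$

If the current point is not stable for $f$, then by Lemma 2(ii) the epoch gains $\tau^8/10$, except with conditional probability $O^*(\tau^{11})$. This gain exceeds (7).

If the point is stable, then $\operatorname{diag}(-c_j-\tau)\preceq G$. Lemma 1(b) gives $-\sum_jc_j\le\sum_k\Lambda_k(G)+N\tau$. By (7) and Lemma 2(i), the iteration raises the loss by at most $\tau^9\sum_k\Lambda_k(G)+O^*(\tau^{10})$.

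Within any iteration the loss rises by at most $O^*(\tau^9)$. Summing over the iterations and taking a union bound proves the lemma. ∎

**Lemma 4 (Fast phase).** *Let $\mu$ be a bump or the Gaussian, and start the fast phase with $\varsigma\le g/(4R)$. With probability $1-O^*(\tau^2)$, the loss at every state and the loss of the output exceed the loss at the start of the phase by at most $\frac12R^2\,\overline\Lambda+O^*(\tau^{1/2})$.*

*Proof.* **Step 1: active parameters.** For any breakpoint $t$ of $\theta_j$, a gradient step changes $u=(\theta_j-t)/\varsigma$ into

$$
u^+=(1+\tau\kappa)u-\tau\varsigma\,\partial_{\theta_j}\mathcal L_\varsigma . \tag{8}
$$

We also have the tail bound

$$
1-H_\mu(s)+\mu(s)=O^*(\tau^{30})\qquad\text{for }s\ge R-\tau^{11}. \tag{9}
$$

For the Gaussian this follows from the choice of $R$. For a bump it follows from Taylor's formula at $1$, where all derivatives vanish.

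Call $j$ *active* if $\theta_j$ is at distance less than $R\varsigma$ from one of its breakpoints. We test this at the start of the phase and after every gradient step. That breakpoint $t_j^*$ is unique, and we put $u_j=(\theta_j-t_j^*)/\varsigma$.

Let $j$ be inactive. Even after a perturbation, $|u|\ge R-\tau^{11}$ for all its breakpoints, so $|\varsigma\,\partial_{\theta_j}\mathcal L_\varsigma|\le\tau^{25}$ by (9). Since $\kappa\ge\tau^9$, equation (8) gives

$$
|u^+|\ge(1+\tau^{10})(R-\tau^{11})-\tau^{26}\ge R,
$$

with no change of sign. Thus inactive parameters stay inactive and cross no breakpoint.

An active $u_j$ moves by $O^*(\tau)$ per step. Hence $|u_j|\le R+O^*(\tau)\le2R$ up to and including the step at which $j$ becomes inactive. During this time $\theta_j$ stays at distance at least $2R\varsigma$ from its other breakpoints. The active set $\mathcal A$ therefore only shrinks, and there are at most $N$ exits from it.

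**Step 2: a potential.** Expand each $h_j(x)$ by (1). Keep the terms $\delta q_kH_\mu(u_j)$ that belong to the breakpoint $t_j^*$ of an active $j$. In all other terms replace $H_\mu$ by $H$. By Step 1, the replaced terms remain constant for the rest of the phase. Treating them as constants, we obtain a function $\widetilde{\mathcal L}_{\mathcal A}(u,\omega)\ge0$ on $\mathbb R^{\mathcal A}\times\mathbb R^p$ whose first three derivatives are $O^*(1)$.

By (9), at every state the value and gradient of $\widetilde{\mathcal L}_{\mathcal A}$ agree with those of $\mathcal L_\varsigma$, in the variables $(u,\omega)$, up to $O^*(\tau^{30})$. So by (8), between exits the algorithm performs the steps of Lemma 2 for

$$
f(u,\omega)=\widetilde{\mathcal L}_{\mathcal A}(u,\omega)-\tfrac\kappa2|u|^2 .
$$

Define

$$
V=f+\tfrac\kappa2R^2|\mathcal A|=\widetilde{\mathcal L}_{\mathcal A}+\frac\kappa2\sum_{j\in\mathcal A}(R^2-u_j^2).
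$$

Initially, with $\kappa=0$, we have $V=\mathcal L_\varsigma+O^*(\tau^{30})$. At every state, $\mathcal L_\varsigma\le V+O^*(\tau)$. Between epochs, $0\le V\le O^*(1)$. An exit changes $V$ by $O^*(\tau)$, because the exiting coordinate satisfies $R\le|u_j|\le R+O^*(\tau)$.

**Step 3: stable points have few active parameters.** We claim that if $\mathcal A\ne\emptyset$ and an epoch starts at a stable point of $f$, then

$$
\kappa\le\Lambda_{|\mathcal A|}(G)+O^*(\tau^{1/2}). \tag{10}
$$

Let $J_j(x)\ge0$ be the jump of $\sigma$ at $t_j^*+z_j(x)$. Put $\pi_j=\int J_j\,\partial_{h_j}\Psi\,d\gamma=O^*(1)$, where $\Psi$ is evaluated at the modified $h$. By the chain rule and (9),

$$
\partial_{u_j}f=\pi_j\mu(u_j)-\kappa u_j,\qquad
\nabla_u^2f=G_{\mathcal A}+\operatorname{diag}\big(\pi_j\mu'(u_j)\big)-\kappa I+O^*(\tau^{30}).
$$

It suffices to show that $\pi_j\mu'(u_j)\le O^*(\tau^{1/2})$. Suppose that this number is positive. Since $\mu$ is even and non-increasing on $[0,\infty)$, the numbers $\pi_j$ and $u_j$ then have opposite signs. The two terms of $\partial_{u_j}f$ cannot cancel, so stability gives $|\pi_j|\mu(u_j)\le\tau$.

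Every non-negative function on $\mathbb R$ with bounded second derivative satisfies $(\mu')^2\le2\|\mu''\|_\infty\,\mu$, as one sees by minimizing its quadratic Taylor upper bound. Hence $(\pi_j\mu'(u_j))^2\le2\|\mu''\|_\infty|\pi_j|\tau$. This proves (10).

**Step 4: the total cost.** Passing to the next value of $\kappa$ raises $V$ by at most $\frac12\tau^9R^2|\mathcal A|$. We charge this to the epoch that follows. By a union bound over the $O^*(\tau^{-9})$ epochs, we may assume that the exceptional event of Lemma 2(ii) never occurs. There are three kinds of epochs.

- An epoch that contains an exit raises $V$ by $O^*(\tau)$. There are at most $N$ of these.
- An epoch with no exit and an unstable start lowers $V$ by at least $\tau^8/20$.
- An epoch with no exit and a stable start raises $V$ by at most $\frac12\tau^9R^2|\mathcal A|+O^*(\tau^{11})$.

Consider the epochs of the third kind with $|\mathcal A|\ge k\ge1$. By (10) and Lemma 1, their values of $\kappa$ are at most $\max_{\text{states}}\Lambda_k(G)+O^*(\tau^{1/2})$. These values are distinct positive multiples of $\tau^9$. Summing over $k$ gives

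$$
\sum_{\text{third kind}}\tau^9|\mathcal A|\le\overline\Lambda+O^*(\tau^{1/2}).
$$

Within any epoch, $V$ rises by at most $O^*(\tau)$. Hence $V$ never exceeds its initial value by more than $\frac12R^2\,\overline\Lambda+O^*(\tau^{1/2})$.

**Step 5: the output.** Suppose that $\mathcal A\ne\emptyset$ at the end. Since $\|G\|\le\kappa_{\max}-2$, inequality (10) shows that each of the last $\tau^{-9}$ epochs starts at an unstable point. Together they lower $V$ by at least $(\tau^{-9}-N)\tau^8/20-O^*(\tau)$. This contradicts $0\le V\le O^*(1)$. So $\mathcal A$ ends empty, and the final value of $V$ is exactly the loss $\mathcal L_0(\theta,\omega)$ of the output. ∎

### Proof of Theorem 3

Both phases have $O^*(\tau^{-9})$ epochs of $\tau^{-3}$ steps each. For a bump with $\varsigma_0\le g/4$, the slow phase is empty and Lemma 4 applies with $R=1$.

For the Gaussian, the slow phase has at most $1+\tau^{-9}\log_+(4R\varsigma_0/g)$ iterations. Lemmas 3 and 4 bound the increase by

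$$
\big(1+\log_+(4R\varsigma_0/g)+\tfrac12R^2\big)\overline\Lambda+O^*(\tau^{1/2}),
$$

and $R^2=60c\log P$. ∎

### Proof of Theorem 1

Here $C$ denotes constants that depend only on $L,A,M,B$ and the bump.

Each of the $2L-1$ stages has the form (3) with $N+p\le Cm^2$. The functions downstream of $h$ still have their initial scales, and all effective weights lie in $[-1,1]$. By induction over the layers, every partial derivative of $\Psi$ of order at most three is bounded by $C$. So we may take $K=Cm^3$.

In a weight stage we take $g=1$, and $\varsigma_0=\frac14$. In a bias stage everything upstream is already quantized, so $z_j(x)\in\frac1{mM}\mathbb Z$ and we take $g=1/(2mM)$. We apply Theorem 3 with $P=\lceil Cm^3\rceil$. With probability at least $1-1/m$, every stage raises the loss by at most

$$
C\,\overline\Lambda\log m+m^{-3}, \tag{11}
$$

at its end and at all of its states.

It remains to bound $\overline\Lambda$. Let $s_i^\ell$ be the argument of neuron $i$ in layer $\ell$. Induction over the layers, using the factor $A/m$, gives

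$$
\Big|\frac{\partial\Phi}{\partial x_i^\ell}\Big|\le\frac Cm,\qquad
\Big|\frac{\partial s_{i'}^{\ell'}}{\partial x_i^\ell}\Big|\le\frac Cm\quad(\ell'>\ell).
$$

In the bias stage of layer $\ell$, the vector $h$ is $\mathbf x^\ell$. In the weight stage, $h$ is the matrix of effective weights. In that case $\nabla_hs_i^\ell$, or $\nabla_h\Phi$ if $\ell=L$, has at most $m$ non-zero entries, each at most $A/m$ in absolute value. The gradients of all later quantities have $m^2$ entries, each at most $C/m^2$. So in both kinds of stage,

$$
|\partial_{h_j}\Phi|\le\frac Cm,\qquad|\nabla_h\Phi|^2\le\frac Cm,\qquad|\nabla_hs|^2\le\frac Cm \tag{12}
$$

for every neuron argument $s$ that depends on $h$.

The only nonlinear operations between $h$ and $\Phi$ are activations. The chain rule therefore gives

$$
\nabla_h^2\Phi=\sum_{\ell',i}\frac{\partial\Phi}{\partial x_i^{\ell'}}\,\sigma_1''(s_i^{\ell'})\,\nabla_hs_i^{\ell'}\,(\nabla_hs_i^{\ell'})^\top,
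$$

where the sum runs over the neurons whose arguments depend on $h$. The absolute values of the scalar coefficients sum to at most $C$.

Insert $\nabla_h^2\Psi=\psi''\,\nabla_h\Phi\,\nabla_h\Phi^\top+\psi'\,\nabla_h^2\Phi$ into (4), and replace all scalar coefficients by their absolute values. This gives $G\preceq G^1+G^2$, where both matrices are positive semidefinite. By (12),

$$
G^1_{jj}\le\frac C{m^2},\qquad\operatorname{tr}G^1\le\frac Cm,\qquad\operatorname{tr}G^2\le\frac Cm\int|\psi'|\,d\gamma .
$$

If $\gamma$ is supported on $n$ points, then also $\operatorname{rank}G^1\le n$.

Lemma 1(c) with $r=0$, applied to the sum $G^1+G^2$, gives $\Lambda_k(G)\le C/(mk)$. Hence $\overline\Lambda\le C\log m/m$, and (11) proves the first bound.

For the square loss, let $\mathcal L^*$ be the largest loss over the whole run, including the output. Then $\int|\psi'|\,d\gamma\le2\sqrt{\mathcal L^*}$ at every state. Lemma 1(c), with $r=0$ and with $r=n$, gives

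$$
\Lambda_k(G)\le\frac C{m^2}+\frac{C\sqrt{\mathcal L^*}}{mk}\quad(k\le n),\qquad
\Lambda_k(G)\le\frac{C\sqrt{\mathcal L^*}}{m(k-n)}\quad(k>n).
$$

By (11),

$$
\mathcal L^*\le\mathcal L_{\rm in}+\frac{Cn\log m}{m^2}+\frac{C\log^2m}{m}\sqrt{\mathcal L^*}.
$$

For non-negative numbers, $s^2\le a+bs$ implies $s\le\sqrt a+b$. This proves the second bound. ∎

### Proof of Theorem 2

We construct a loss that traps the biases near zero at every scale, although its value there rises as the scale shrinks.

**Step 1: using the non-Gaussian shape.** Let $F=2H_\mu-1$. This function is odd, and concave on $[0,\infty)$. Let $U$ be the open set of $u>0$ near which $\mu$ is smooth and positive. On $U$ put

$$
r(u)=\frac{\mu'(u)}{u\,\mu(u)}.
$$

Suppose that $\mu$ is not uniform. We claim that $1$, $u^{-2}$ and $r$ are linearly independent on $U$. Otherwise $r=k_1+k_2u^{-2}$. Integrating and using the continuity of $\mu$, we get $\mu(u)=k_0u^{k_2}e^{k_1u^2/2}$ wherever $u>0$ and $\mu(u)>0$. Since $0<\mu(0)<\infty$, we have $k_2=0$. Continuity then excludes a bounded support, so $\mu$ is Gaussian, a contradiction.

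We can therefore choose rational points $a_1,a_2,a_3\in U$ and real numbers $c_1,c_2,c_3$ such that

$$
\sum_{i=1}^3c_i=1,\qquad\sum_{i=1}^3\frac{c_i}{a_i^2}=0,\qquad\sum_{i=1}^3c_i\,r(a_i)=1. \tag{13}
$$

We also choose a rational $a_0\in U$ with $\mu'(a_0)<0$. If $\mu$ is uniform, we instead take any four distinct rational points of $U$ and impose only the first two conditions in (13).

Choose $\delta>0$ so small that $[a_ie^{-\delta},a_ie^{5\delta}]\subset U$ for $i=0,\dots,3$. In the non-uniform case, require also that $\mu'(a_0e^t)<0$ and $\sum_ic_ir(a_ie^t)>0$ for $t\in[0,2\delta]$.

**Step 2: the problem.** Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\delta,\infty)$. For $i=1,2,3$ define a smooth function $\psi_i$ on $[-1,1]$ by

$$
\psi_i\big(F(a_ie^t)\big)=c_i\,\chi(t)\qquad(-\delta\le t\le5\delta),
$$

extended by constants on both sides. Let $\psi_0:[-1,1]\to[0,\frac14]$ be smooth, with $\psi_0'<0<\psi_0''$ to the left of $F(a_0e^{3\delta})$ and $\psi_0=0$ from there on.

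Take an integer $A\ge\max_ia_i$. The eight inputs are the numbers $\pm a_i/A$, with equal masses and labels $(i,\pm)$. Let $M$ be a common denominator of these numbers. Put $\psi(\Phi,(i,\pm))=8\psi_i(\pm\Phi/A)$, plus one constant that makes $\psi$ non-negative.

A weight within distance $\frac12$ of $1$ has effective value $1$ and zero gradient at all permitted scales. So for $c\le\frac14$ all effective weights equal $1$ throughout. Writing $\varsigma$ for the activation scale, the loss is, up to an additive constant,

$$
E_\varsigma(\mathbf b)=\sum_{i=0}^3\sum_\pm\psi_i\Big(\frac1m\sum_{j=1}^mF\Big(\frac{a_i\pm b_j}{\varsigma}\Big)\Big).
$$

This is an even function of $\mathbf b$.

**Step 3: convexity near zero.** We claim that there are $\rho,C>0$, independent of $m$ and of $\varsigma\in(0,1]$, such that $0\preceq\nabla^2E_\varsigma\preceq CI$ on the ball $|\mathbf b|\le\rho$. Take $\rho$ so small that $a_i\pm\rho\in[a_ie^{-\delta},a_ie^\delta]$, and write $\varsigma=e^{-t}$.

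For $t\ge4\delta$, the function $E_\varsigma$ equals $2$ on the ball. For $t\le4\delta$, all arguments of $F$ lie in a fixed compact subset of $U$, and

$$
m\varsigma^2\nabla^2E_\varsigma=\sum_{i,\pm}\Big[\psi_i'\operatorname{diag}\big(F''(u_{ij}^\pm)\big)_j+\frac{\psi_i''}{m}\big(F'(u_{ij}^\pm)F'(u_{il}^\pm)\big)_{j,l}\Big],\qquad u_{ij}^\pm=\frac{a_i\pm b_j}{\varsigma}. \tag{14}
$$

This matrix has operator norm at most $C$. It differs from its value at $\mathbf b=0$ by at most $C\max_j|b_j|$ in operator norm. Only the lower bound in the claim remains.

For $2\delta\le t\le4\delta$, the terms with $i\ge1$ are constant on the ball. Each term with $i=0$ is a convex non-increasing function of a concave function, and hence convex.

For $0\le t\le2\delta$, put $u_i=a_ie^t$. For $i\ge1$ the definition of $\psi_i$ gives

$$
\psi_i'(F(u_i))\,F''(u_i)=c_i\chi'(t)\,r(u_i),\qquad(\psi_i\circ F)''(u_i)=c_i\,\frac{\chi''(t)-\chi'(t)}{u_i^2}.
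$$

At $\mathbf b=0$, the matrix (14) acts on vectors with zero sum as multiplication by

$$
2\psi_0'F''(u_0)+2\chi'(t)\sum_{i=1}^3c_i\,r(u_i).
$$

It acts on constant vectors as multiplication by $2\sum_{i=0}^3(\psi_i\circ F)''(u_i)$. By the second condition in (13), this equals

$$
2\psi_0'F''(u_0)+2\psi_0''F'(u_0)^2 .
$$

In the non-uniform case both numbers are positive on the compact interval $[0,2\delta]$, so the claim holds for small $\rho$. In the uniform case $F$ is linear on $U$. Then $E_\varsigma$ depends only on the mean of $\mathbf b$, and the positivity of the second number suffices.

**Step 4: the dynamics.** Since $\nabla E_\varsigma(0)=0$, a gradient step with rate $\eta$ maps $\mathbf b$ to $(I-\eta\bar Q)\mathbf b$, where $\bar Q=\int_0^1\nabla^2E_\varsigma(s\mathbf b)\,ds$. By Step 3, if $\eta\le1/C$ and $|\mathbf b|\le\rho$, this does not increase $|\mathbf b|$. For $c\le\min(\rho/2,1/C)$, the biases therefore never leave the ball.

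Once the noise is removed, every $\psi_i$ is evaluated at $1$, so the loss is $2\sum_ic_i=2$. The initial loss was at most $E_1(0)+Cc\le\frac12+Cc$. This is at most $1$ for small $c$. ∎

### Proof of Proposition 1

Give mass $\frac12$ to the input $(1,\dots,1)$ and mass $\frac1{2m}$ to each coordinate vector. Label these inputs by the model whose effective weights all equal $\frac12$.

In the variable $u=\mathbf w/\varsigma$, the loss is a smooth function $f(u)$ that does not depend on $\varsigma$. It vanishes at the point $u^*$ whose coordinates all equal $H_\mu^{-1}(\frac34)>0$. Its Hessian there is positive definite, because the inputs span $\mathbb R^m$ and $\mu(u_j^*)>0$. Start at $u^*$. The flow reads

$$
\varsigma^2\dot u=-\nabla f(u)-\varsigma\dot\varsigma\,u .
$$

On a small sphere around $u^*$, contained in the positive orthant, $\langle u-u^*,\nabla f(u)\rangle$ is bounded below by a positive constant. For small $\kappa_0$ the flow cannot cross this sphere. So all quantized weights equal $1$, and the first input alone contributes $\frac12(1-\frac12)^2=\frac18$ to the quantized loss. ∎

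### Proof of Theorem 4

Both stages have the form (3) with $K\le Cm^3$, and we take $P=\lceil Cm^3\rceil$.

We use two elementary facts. First, if $\Gamma$ is the Gram matrix of vectors $\phi_j$, then for distinct $j,l\in S$,

$$
\lambda_{\min}(\Gamma_S)\le\|\phi_j\|^2,\qquad\lambda_{\min}(\Gamma_S)\le\tfrac12\|\phi_j-\phi_l\|^2. \tag{15}
$$

The first inequality also holds when $|S|=1$. Second, by comparing volumes, any $k\ge2$ points of $\mathbb S^{d-1}\times[-2,2]$ include two at geodesic distance at most $Ck^{-1/d}$.

**The biases.** Here $G=2\alpha^2E\Gamma E$, where $E=\operatorname{diag}(\zeta_{1/4}(v_j))$ and $\Gamma$ is the Gram matrix in $L^2(\gamma)$ of the functions

$$
a_j(\mathbf x)=2\varphi(s_j),\qquad s_j=\frac{\mathbf w_j\cdot\mathbf x+b_j}{\varsigma}.
$$

Under $\gamma$, the variable $s_j$ has density at most $c_\gamma\varsigma$. Hence $\|a_j\|^2\le C\varsigma$.

Parametrize a neuron by $(\mathbf w,\arctan b)\in\mathbb S^{d-1}\times(-\frac\pi2,\frac\pi2)$. Since $\varsigma\le1$, we have $|b|\le1+|s|$. The derivative of $2\varphi(s)$ along a unit-speed path in this space is therefore bounded by $C\varsigma^{-1}(1+s^2)|\varphi'(s)|$. Its norm in $L^2(\gamma)$ is at most $C\varsigma^{-1/2}$. So any $k\ge2$ neurons include two with $\|a_j-a_l\|^2\le Ck^{-2/d}/\varsigma$. By (15) and Lemma 1(a),

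$$
\Lambda_k(G)\le C\alpha^2\min\big(\varsigma,\ k^{-2/d}/\varsigma\big)\qquad(1\le k\le m).
$$

The scales of the slow phase are $\varsigma_i=e^{-i\tau^9}$. Splitting the sum at $\varsigma_i=k^{-1/d}$ gives two geometric series, and

$$
\tau^9\sum_i\min\big(\varsigma_i,\ k^{-2/d}/\varsigma_i\big)\le4k^{-1/d}.
$$

By Lemma 3, the slow phase costs at most $C\alpha^2\sum_{k\le m}k^{-1/d}+1/P\le C\alpha^2m^{1-1/d}$.

Replacing the last scale $\varsigma\le m^{-2}$ by zero changes each activation by at most $C\varsigma$ in $L^1(\gamma)$. Since $|\Phi-f^*|\le2\alpha m$, the loss changes by at most $C\alpha^2m^2\varsigma\le C\alpha^2$.

**The output weights.** Now $G=2\alpha^2E\Gamma E$, where $E$ is diagonal with $\|E\|\le C$ and $\Gamma$ is the Gram matrix of the functions $\operatorname{sign}(\mathbf w_j\cdot\mathbf x+b_j)$. Clipping $b_j$ to $[-2,2]$ does not change these functions on the unit ball. Two of them can differ only on the slab

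$$
|\mathbf w_j\cdot\mathbf x+b_j|\le|\mathbf w_j-\mathbf w_l|+|b_j-b_l|.
$$

So any $k\ge2$ of them include two at squared distance at most $Ck^{-1/d}$. By (15) and Lemma 1(a), $\Lambda_k(G)\le C\alpha^2k^{-1/d}$ for all $k$. The bump case of Theorem 3 bounds the cost of this stage by $C\alpha^2m^{1-1/d}$, which completes the proof. ∎
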